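# Component-wise EM with Annihilation Recovers the Order of a Gaussian Location Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract**: Figueiredo and Jain turned the component-wise EM algorithm into a widely used method for mixtures of unknown order. It starts with too many components, subtracts a threshold from the count of the component being updated, and discards that component if nothing is left. We prove that this strategy succeeds for Gaussian mixtures with a known common covariance. The true mixture is fixed as the sample size $n$ grows, but its dimension, order and overlap are arbitrary. We start from a growing number of observations, first fit their proportions with the means frozen, and add a small random perturbation before each run. With probability tending to one, a single run with a suitable polylogarithmic threshold keeps exactly the true number of components and converges to an efficient estimator. With the constant threshold of Figueiredo and Jain, their backward elimination and message length criterion give the same conclusion. A deterministic variant with graded thresholds finds the order, and the maximum likelihood estimate to within $1/n$, in polylogarithmically many passes over the data.

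## 1 Introduction

Fitting a finite mixture by the EM algorithm (Dempster, Laird and Rubin 1977) raises three linked difficulties. The number of components is seldom known. With the right number, EM may stop at a poor local maximum (Jin et al. 2016). With too many, the model is singular: the estimation error can be of order $n^{-1/4}$, and EM can be very slow (Chen 1995, Dwivedi et al. 2020).

Celeux, Chrétien, Forbes and Mkhadri (2001) introduced the component-wise EM algorithm for mixtures (CEMM). It updates one component at a time and handles the constraint on the proportions through a Lagrangian. They showed, under a compactness assumption, that its accumulation points are stationary. Figueiredo and Jain (2002) added an annihilation rule to CEMM in order to address unknown order and poor local maxima together. As far as we know, there is no proof that the resulting method finds the true mixture. Its objective function tends to $+\infty$ whenever a proportion vanishes, so arguments about global maximizers say nothing about it.

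Existing theory falls mainly into two groups. The first concerns estimators of the order. Keribin (2000), Gassiat and van Handel (2013) and Manole and Khalili (2021) study maximizers of penalized likelihoods. Huang, Peng and Zhang (2017) use a penalty close to ours and show that some local maximizer is consistent. Rousseau and Mengersen (2011) prove that suitable posterior distributions empty the superfluous components, and Guha, Ho and Nguyen (2021) recover the order by post-processing. These results do not say where an iterative algorithm ends.

The second group concerns algorithms. Dasgupta and Schulman (2007) and Zhou et al. (2025) start with too many components and prove recovery for well separated mixtures. Global convergence of EM on the real line is the subject of arXiv:2612.34252.

In this paper we follow annihilating CEMM from its initialization to its output, in any dimension and without a separation condition. The covariance is known, and the statistical results are asymptotic for a fixed true mixture. The main step is a description of *all* local maxima of the penalized likelihood above a fixed likelihood level, whatever their number of components. A constant threshold already forces the superfluous weights down to $n^{-1/2}$, up to logarithms. A polylogarithmic threshold removes them.

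Section 2 recalls CEMM. Section 3 describes annihilation and proves convergence for a fixed data set. Section 4 contains the recovery theorems and two examples showing their limits. The longer proofs are in the appendices.

## 2 The component-wise EM algorithm

After a linear change of variables, the known covariance is the identity. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. A parameter is a list $\theta=(p_j,\mu_j)_{j\le J}$ of any length $J\ge1$, with weights $p_j>0$ and means $\mu_j\in\mathbb R^d$. We write
$$g(y)=\sum_{j=1}^Jp_j\varphi(y-\mu_j),\qquad S=\sum_{j=1}^Jp_j .$$
The total weight $S$ need not equal one. For observations $y_1,\dots,y_n$, the log-likelihood and its Lagrangian version are
$$L(\theta)=\sum_i\log\frac{g(y_i)}S,\qquad \Lambda(\theta)=\sum_i\log g(y_i)-n(S-1).$$
Thus $\Lambda=L-n(S-1-\log S)\le L$, with equality when $S=1$.

The E-step for component $j$ computes
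$$t_{ij}=\frac{p_j\varphi(y_i-\mu_j)}{g(y_i)},\qquad n_j=\sum_it_{ij},\qquad \bar y_j=\frac1{n_j}\sum_it_{ij}y_i .$$
CEMM then replaces $(p_j,\mu_j)$ by $(n_j/n,\bar y_j)$ and leaves the other components unchanged. A *cycle* visits each component once, in a fixed order, and costs $O(nJd)$ operations.

## 3 CEMM with annihilation

### 3.1 The algorithm

Fix a threshold $0<c<n$. A visit to component $j$ consists of two steps.

**E-step**: Compute $n_j$ and $\bar y_j$.

**M-step**: If $n_j\le c$, delete the component. Otherwise set
$$p_j'=\frac{n_j-c}n,\qquad \mu_j'=\bar y_j. \tag{1}$$

A *run* first adds to each vector $(\log p_j,\mu_j)$ an independent perturbation, uniform in the ball of radius $1/n$. It then repeats cycles and returns their limit.

The *standard start* with $K\le n$ components takes $\mu_j=y_j$ and $p_j=1/K$ for $j\le K$. It then performs $K$ ordinary EM iterations on the proportions alone, as in the exemplar method of Lashkari and Golland (2007).

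The *Figueiredo–Jain procedure* takes $c=d/2$, half the number of parameters of a component density. It performs a run, records the limit, deletes a component of smallest weight, and repeats until a limit has one component. It returns the recorded limit with the smallest message length
$$\mathcal M(\theta)=-L(\theta)+\frac d2\sum_{j=1}^J\log\frac{np_j}{12S}+\frac J2\log\frac n{12}+\frac{J(d+1)}2 .$$

The threshold, the elimination rule and the criterion are those of Figueiredo and Jain (2002). The preliminary fit and the perturbations are our additions. We also take each run to its limit and, as in CEMM, do not renormalize the weights between visits.

### 3.2 Lagrangian representation

For a given number of components, put
$$\Phi(\theta)=\Lambda(\theta)-c\sum_j\log p_j .$$
Its partial derivatives are
$$\frac{\partial\Phi}{\partial\log p_j}=n_j-c-np_j,\qquad \nabla_{\mu_j}\Phi=n_j(\bar y_j-\mu_j). \tag{2}$$
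The stationary points of $\Phi$ are therefore the fixed points of (1). They satisfy $S=1-Jc/n$, and their means lie in the convex hull of the data. We call a stationary point *stable* if the Hessian of $\Phi$ there is negative semidefinite. Every local maximum is stable.

**Lemma 1.** *For $\theta$ and $\theta'$ of the same length, with $n_j$ and $\bar y_j$ computed at $\theta$,*
$$\Lambda(\theta')-\Lambda(\theta)\ge\sum_j\Big\{n_j\log\frac{p_j'}{p_j}-n(p_j'-p_j)+\frac{n_j}2\big(|\mu_j-\bar y_j|^2-|\mu_j'-\bar y_j|^2\big)\Big\}. \tag{3}$$
*In particular, the update (1) satisfies*
$$\Phi(\theta')-\Phi(\theta)\ge\frac n2\min(p_j,p_j')\log^2\frac{p_j'}{p_j}+\frac{n_j}2|\mu_j'-\mu_j|^2. \tag{4}$$

**Proof.** Inequality (3) is Jensen's inequality with the weights $t_{ij}$. For (4), substitute $n_j=np_j'+c$ and use $p'\log(p'/p)-p'+p\ge\frac12\min(p,p')\log^2(p'/p)$. □

Let $B$ bound the diameter of the set formed by the observations and the current means. The algorithm preserves this bound. Set
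$$A=B^2+3+\log(n/c).$$

**Lemma 2.** *If $n_j\le n/2$, deleting component $j$ lowers $\Lambda$ by at most $(B^2+2)n_j$.*

**Proof.** The odds $t_{ij}/(1-t_{ij})$ vary with $i$ by a factor of at most $e^{B^2}$, and one of them is at most $1$. Hence $-\log(1-t_{ij})\le B^2+1$ for all $i$. Since $-(1-t)\log(1-t)\le t$, it follows that $-\log(1-t_{ij})\le(B^2+2)t_{ij}$. Sum over $i$, and note that the term $-n(S-1)$ increases. □

The next bound is an analogue of the sparsity of the nonparametric maximum likelihood estimator (Polyanskiy and Wu 2020).

**Lemma 3.** *A stable point has at most $(9A)^d$ components.*

**Proof.** Let $\mathbf t=(t_{ij})$. The second derivative of $\Phi$ along $p_j(1+su_j)$ at $s=0$ is $c|u|^2-|\mathbf tu|^2$. Thus $|\mathbf tu|^2\ge c|u|^2$ for all $u\in\mathbb R^J$.

Place the origin at $y_1$. Then $t_{ij}=\alpha_i\beta_je^{y_i\cdot\mu_j}$ with $|y_i\cdot\mu_j|\le B^2$. Replace the exponential by its Taylor polynomial of degree $m-1$, where $m=\lceil8A\rceil$. The relative error is at most $e^{B^2}B^{2m}/m!\le e^{B^2-m}$. The resulting matrix has rank at most $m^d$, and its squared Frobenius distance from $\mathbf t$ is at most $ne^{2(B^2-m)}<c$. It is therefore injective, and $J\le m^d$. □

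### 3.3 Convergence

The following theorem needs no model for the data. It is proved in Appendix A.

**Theorem 1.** *Suppose that the observations affinely span $\mathbb R^d$. Start the cycles from a point $\theta^0$ with $K$ components and $1/4\le S\le2$, and assume $4KcA\le n$.*

*(i) Every iterate satisfies $\Lambda(\theta)\ge\Lambda(\theta^0)-4KcA$.*

*(ii) The iterates converge to a stationary point of $\Phi$ whose weights are at least $e^{-A}$.*

*(iii) For Lebesgue almost every such $\theta^0$, the limit is stable.*

## 4 Recovery of the mixture

**Assumption 1.** *The observations are independent with density $g^*=\sum_{a=1}^{J^*}p_a^*\varphi(\cdot-\mu_a^*)$. The weights are positive, the means are distinct, and the parameter $\theta^*$ does not depend on $n$.*

This assumption holds from now on. The letter $C$ denotes constants that depend only on $\theta^*$ and may change from line to line. "With high probability" means with probability tending to one. We write $P_n$ and $P$ for the empirical and true expectations. Let $\hat\theta$ be a global maximum likelihood estimate among mixtures with at most $J^*$ components and total weight one. Parameters are compared after relabeling.

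### 4.1 The stable points

**Theorem 2.** *There is $\eta>0$, depending only on $\theta^*$, with the following property. Let $1/2\le c\le\sqrt n$. With high probability, every stable point $\theta$ with $\Lambda(\theta)\ge\Lambda(\theta^*)-\eta n$ satisfies:*

*(i) $J\ge J^*$ and*
$$\sum_{a\le J^*}\big(|p_a-p_a^*|+|\mu_a-\mu_a^*|\big)+\sum_{j>J^*}p_j\le\frac{(\log n)^C}{\sqrt n};$$

*(ii) if $c\ge C(\log n)^{d+1}$, then $J=J^*$;*

*(iii) if $J=J^*$, then $|\theta-\hat\theta|\le Cc/n$.*

The proof is in Appendix B. Its central observation concerns two components at a small distance $\delta$. One can move weight between them while keeping the mass, mean and variance of the pair fixed. The density then changes only at order $\delta^3$, whereas the penalty has curvature at least $c$. A true component therefore cannot stay split into two substantial parts.

### 4.2 Global convergence and order selection

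**Lemma 4.** *If $K\to\infty$, the standard start satisfies $\Lambda(\theta^0)\ge\Lambda(\theta^*)-o_P(n)$.*

**Proof.** We use the argument of Csiszár and Tusnády (1984). Put $\varphi_j=\varphi(\cdot-y_j)$. Let $q$ be an optimal vector of proportions for these components, with density $g_q$, so that $P_n(\varphi_j/g_q)=1$ whenever $q_j>0$. An EM iteration gives $p_j'/p_j=P_n(\varphi_j/g)$. By Jensen's inequality,
$$\sum_jq_j\log\frac{p_j'}{p_j}\ge\sum_jq_jP_n\Big(\frac{\varphi_j}{g_q}\log\frac{g_q}g\Big)=\frac{L(q)-L(p)}n .$$
Summing over the $K$ iterations and using monotonicity gives $L(\theta^0)\ge L(q)-n(\log K)/K$. The distance from each $\mu_a^*$ to $\{y_1,\dots,y_K\}$ tends to zero in probability. Giving the weights $p_a^*$ to the nearest points shows that $L(q)\ge L(\theta^*)-o_P(n)$. □

**Theorem 3.** *Use the standard start, with $K\to\infty$ and $Kc\log n=o(n)$. Each of the following holds with high probability.*

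*(a) If $1/2\le c\le\sqrt n$, a single run converges and its limit satisfies (i)–(iii) of Theorem 2. In particular, if $c/(\log n)^{d+1}\to\infty$ and $c=o(\sqrt n)$, exactly $J^*$ components survive and the limit is within $o(n^{-1/2})$ of $\hat\theta$.*

*(b) The Figueiredo–Jain procedure, with $c=d/2$, returns a mixture with exactly $J^*$ components, within $C/n$ of $\hat\theta$.*

With the growing threshold in (a), or with the procedure in (b), the output thus has the same limiting distribution as the maximum likelihood estimator that knows the order. The proof is in Appendix C.

### 4.3 Graded thresholds

A run may linger near a saddle point where a true component is shared equally between two fitted ones. Unequal thresholds remove these points.

The *graded algorithm* adds $c/n$ to each weight of the standard start and uses no random perturbation. It gives the components the thresholds $c(1+r/K)$, $r=1,\dots,K$. Before each cycle, it permutes the thresholds of the surviving components so that lighter components have larger thresholds, with ties broken arbitrarily. Component $j$ is deleted if $n_j\le3c$. Otherwise it is updated by (1) with its own threshold $c_j$.

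**Theorem 4.** *Suppose that $K\to\infty$, $cK(K^2+\log n)=o(n)$ and $K(\log n)^{d+1}=o(c)$. With high probability, exactly $J^*$ components remain after*
$$T=\lceil K^4(n/c)^3(\log n)^3\rceil$$
*cycles of the graded algorithm. A further $C\log n$ cycles of ordinary CEMM bring the iterate within $1/n$ of $\hat\theta$.*

For instance, $K=\lceil\log n\rceil$ and $c=n/(\log n)^4$ give a total of $n(\log n)^{O(1)}$ operations. The proof is in Appendix D.

### 4.4 Two limits of the result

A constant threshold does not remove all superfluous local maxima, and Theorem 2 does not extend to an estimated common variance.

**Proposition 1.** *Let $d=1$ and $g^*=\varphi$.*

*(a) For fixed $c>0$, with probability bounded away from zero for large $n$, $\Phi$ has a local maximum with two components, one of weight of exact order $n^{-1/2}$.*

*(b) Suppose that the common variance is also a parameter and that $c=o(n^{1/4})$. With probability at least $1/2-o(1)$, $\Phi$ has a local maximum with two components whose weights tend to $1/2$.*

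*At these points $\Lambda\ge\Lambda(\theta^*)-O_P(1)$.*

**Proof.** We use families indexed by $u$ in a compact box, with $g/\varphi=1+n^{-1/2}f_{n,u}$. In both cases $f_{n,u}\to f_u$ together with its derivatives in $u$, each dominated by a multiple of $e^{y^2/10}$. Expanding the logarithm gives, uniformly in $u$,
$$\Lambda-\Lambda(\theta^*)=\sqrt n(P_n-P)f_u-\tfrac12Pf_u^2+o_P(1).$$
The first term converges weakly to a centered Gaussian process $W(f_u)$.

(a) Take weights $1+a/\sqrt n$ and $w/\sqrt n$, with means $b/\sqrt n$ and $m$. Then $f_u=a+by+we^{my-m^2/2}$. Use the box $|a+U|,|b|,|w-U|\le U/2$, $|m-2|\le1$, and let $f_0$ correspond to its center. Since $Pf_0=0$, the Cameron–Martin theorem gives positive probability to the event $\sup_u|W(f_u)-P(f_uf_0)|<1$. On this event the limit differs by less than $1$ from $\frac12Pf_0^2-\frac12P(f_u-f_0)^2$.

On the boundary of the box, $P(f_u-f_0)^2\ge U^2/C$. The penalty there exceeds its central value by at most $c\log2+o(1)$. For large $U$, the maximum over the box is therefore interior.

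(b) Take weights $(1+a/\sqrt n)(1\pm wn^{-1/8})/2$ and means $z\pm sn^{-1/8}$, with $s>0$. Choose $z$ and the common variance so that the normalized mixture has mean $b/\sqrt n$ and variance $1+v/\sqrt n$. To first order, its third and fourth cumulants are $-2ws^3/\sqrt n$ and $-2s^4/\sqrt n$, and the higher ones are $o(n^{-1/2})$. In terms of Hermite polynomials,
$$f_u=a+bH_1+\tfrac v2H_2-\tfrac{ws^3}3H_3-\tfrac{s^4}{12}H_4 .$$
This parametrizes all quartics with negative leading coefficient. The unique maximizer of $W(f)-\frac12Pf^2$ over polynomials of degree at most four is of this kind when $W(H_4)<0$, which has probability $1/2$. The penalty varies by $O(cn^{-1/4})=o(1)$ on any fixed box. Taking larger and larger boxes proves the claim. □

## 5 Concluding remarks

Annihilation has two effects on an overfitted location mixture. It makes split components unstable, which justifies deleting the lightest component. With a large enough threshold, it also removes the small components that fit sampling noise.

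The constants depend on the true mixture, and the rate $n^{-1/2}$ cannot hold uniformly (Heinrich and Kahn 2018). Our initialization argument requires an initial mean near each true mean, so the number $K$ it needs may be exponential in $d$. We bound the number of cycles only for the graded algorithm, and we have not optimized that bound. We do not know whether the preliminary fit can be omitted, or what happens when each component has its own unknown covariance.

## Appendix A. Proof of Theorem 1

**(i)** We argue by induction. Suppose that the bound holds up to the current iterate, so that $\Lambda\ge\Lambda(\theta^0)-n$ so far. We have
$$\Lambda/n\le\log\varphi(0)+\log S+1,\qquad \Lambda(\theta^0)/n\ge\log\varphi(0)-B^2/2-1 .$$
Hence $S\ge e^{-B^2/2-3}$. A component visited with $p_j<e^{-A}$ then has $n_j\le np_je^{B^2/2}/S<c$, and it is deleted.

Up to and including the next visit, the history of a component thus has at most three stages.

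1. It undergoes updates that leave its weight at least $e^{-A}$. By (4), each changes $\Lambda$ by at least $c\log(p_j'/p_j)$. These terms telescope to a loss of at most $c(A+1)$.
2. One update leaves its weight below $e^{-A}$. Here $np_j'\le c$ and $n_j\le2c\le n/2$. View the update as a deletion followed by an insertion. By Lemma 2, the loss is at most $2c(B^2+2)+c$.
3. It is deleted, with a loss of at most $c(B^2+2)$.

The total is at most $c(A+3B^2+8)\le4cA$ for each component. This completes the induction.

**(ii)** A lone component has $n_j=n$ and is never deleted. Eventually there are no more deletions, the weights lie in $[e^{-A},1]$, and the means lie in the convex hull of the data.

Use the coordinates $(\log p_j,\mu_j)$, in which $\Phi$ is analytic on the whole space, and let $F$ be the cycle map. By (2), (4) and the local Lipschitz continuity of $\nabla\Phi$, there is $\kappa>0$ such that
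$$\Phi(F\theta)-\Phi(\theta)\ge\kappa|F\theta-\theta|^2,\qquad |F\theta-\theta|\ge\kappa|\nabla\Phi(\theta)| \tag{5}$$
whenever the cycle stays in a given compact set. A bounded sequence satisfying these inequalities for an analytic function converges (Absil, Mahony and Andrews 2005, Theorem 3.2). By (5), the limit is stationary.

**(iii)** We follow the scheme of Lee et al. (2019). For $J=1$, the function $\Phi$ is concave, so assume $J\ge2$. The derivative of $(n_j,n_j\bar y_j)$ with respect to $(\log p_j-|\mu_j|^2/2,\mu_j)$ is
$$\sum_it_{ij}(1-t_{ij})\binom1{y_i}\binom1{y_i}^{\mathsf T},$$
which is positive definite. Thus (1) is a local diffeomorphism on the open set $\{n_j>c\}$. A deletion is a coordinate projection. For each finite pattern of updates and deletions, the map from $\theta^0$ to the resulting iterate is therefore a submersion, and it pulls null sets back to null sets.

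Let $\bar\theta$ be a stationary point whose Hessian $H$ has a positive eigenvalue, and let $\lambda$ be the smallest such eigenvalue. Put $Q(x)=x^{\mathsf T}Hx$ and $M=DF(\bar\theta)$. Expanding (5) at $\bar\theta$ gives
$$Q(Mx)-Q(x)\ge2\kappa^3|Hx|^2\ge2\kappa^3\lambda Q(x).$$
Starting from $Q(x)>0$, we see that $M$ has an eigenvalue of modulus greater than one.

By the center-stable manifold theorem (Shub 1987, Theorem III.7), the points whose forward orbits stay in a small neighborhood of $\bar\theta$ lie in a submanifold of positive codimension. Countably many such neighborhoods cover the stationary points that are not stable, and there are countably many finite patterns. The starts attracted to these points therefore form a null set. □

## Appendix B. Proof of Theorem 2

Write
$$\Delta^2=\int\frac{(g-g^*)^2}{g+g^*},\qquad s_g=\frac{g^*-g}{g^*+g},\qquad \varepsilon_n^2=\frac{(\log n)^{d+1}}n .$$
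Let $\mathcal G_n$ consist of the mixtures of any length with $S\le n$ and all $|\mu_j|\le3\sqrt{\log n}$.

### B.1 Preliminary bounds

**Lemma 5.** *With high probability, all $|y_i|\le2\sqrt{\log n}$ and, uniformly over $\mathcal G_n$,*
$$|(P_n-P)s_g|\le C\varepsilon_n(\Delta+\varepsilon_n), \tag{6}$$
$$\Lambda(\theta)-\Lambda(\theta^*)\le-n\Delta^2/6+Cn\varepsilon_n\log n. \tag{7}$$

**Proof.** The complement of $E=\{|y|\le2\sqrt{\log n}\}$ has probability $o(1/n)$, and $g^*\ge n^{-3}$ on $E$ for large $n$.

We build a net in the manner of Ghosal and van der Vaart (2001). Expanding $e^{y\cdot\mu}$ to degree $C\log n$ approximates each $g\in\mathcal G_n$ within $n^{-5}$ on $E$. The approximants are bounded by $2n$ and belong to a fixed linear space of dimension at most $(C\log n)^d$. A volume argument gives a subset of $\mathcal G_n$, with at most $\exp(Cn\varepsilon_n^2)$ elements, that approximates every $g\in\mathcal G_n$ within $g^*/n$ on $E$.

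Put $\ell_g=\log\{(g+g^*)/(2g^*)\}$. Passing to the net changes $s_g$ and $\ell_g$ by at most $2/n$ on $E$. Since $|s_g|\le1$ and $Ps_g^2\le\Delta^2$, Bernstein's inequality for $s_g1_E$ and a union bound give (6).

We have $\ell_g\ge-\log2$ everywhere and $\ell_g\le C\log n$ on $E$. Hoeffding's inequality and a union bound give $P_n\ell_g\le P\ell_g+C\varepsilon_n\log n$. Moreover $\log(g/g^*)\le2\ell_g$, and $\log x\le2(\sqrt x-1)$ yields
$$2P\ell_g-(S-1)\le-2\int\Big(\sqrt{g^*}-\sqrt{(g+g^*)/2}\Big)^2\le-\Delta^2/6 .$$
This proves (7). □

On this event we may take $B=5\sqrt{\log n}$, so that $A\le C\log n$ for $c\ge1/2$. All stationary points and all iterates considered below belong to $\mathcal G_n$.

Let $\rho<1$ be less than half the smallest distance between true means. Define the *clusters* $I_a=\{j:|\mu_j-\mu_a^*|\le\rho\}$, and let $I_0$ contain the remaining indices. Put
$$\delta_j=\min_a|\mu_j-\mu_a^*|,\qquad m_a=\sum_{j\in I_a}p_j,\qquad b_a=\sum_{j\in I_a}p_j(\mu_j-\mu_a^*).$$

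**Lemma 6.** *If $\Delta\le1$, then, with $C$ independent of $J$ and $\rho$,*
$$\sum_jp_j\min(\delta_j^2,1)\le C\Delta,\qquad |m_a-p_a^*|+|b_a|\le C\rho^{-2}\Delta. \tag{8}$$

**Proof.** We use band-limited test functions, as in super-resolution (Candès and Fernandez-Granda 2013). By Cauchy–Schwarz, $|S-1|\le\|g-g^*\|_1\le\Delta\sqrt{S+1}$. Thus $S\le3$ and $\|g-g^*\|_1\le2\Delta$.

If $\psi(\mu)=\int e^{i\xi\cdot\mu}\nu(d\xi)$ for a finite complex measure $\nu$ with compact support, taking Fourier transforms gives
$$\Big|\sum_jp_j\psi(\mu_j)-\sum_ap_a^*\psi(\mu_a^*)\Big|\le2\Delta\int e^{|\xi|^2/2}|\nu|(d\xi).$$
Let $\chi$ be the characteristic function of the uniform law on the unit ball. Then $1-\chi(x)$ is comparable to $\min(|x|^2,1)$. The choice $\psi(\mu)=\prod_a\{1-\chi(\mu-\mu_a^*)\}$ proves the first bound.

A trigonometric polynomial can have arbitrary values and gradients at the true means. Choose these to match the indicator of $\{|\mu-\mu_a^*|\le\rho\}$, or that indicator times a coordinate of $\mu-\mu_a^*$. The error at $\mu_j$ is at most $C\rho^{-2}\min(\delta_j^2,1)$. The second bound follows from the first. □

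### B.2 First-order conditions

Define
$$R(\mu)=P_n\frac{\varphi(y-\mu)}{g(y)}-1,\qquad \gamma_j=p_jR(\mu_j)=\frac{n_j}n-p_j,\qquad \Gamma=\sum_j\gamma_j=1-S .$$
Note that $p_j\nabla R(\mu_j)=n^{-1}\sum_it_{ij}(y_i-\mu_j)$. Let $\|\cdot\|$ be the $C^3$ norm on a fixed ball $V$ containing the unit balls around the true means. For $\mu,\mu'\in V$, the trapezoid rule gives
$$\big|R(\mu)-R(\mu')-\tfrac12\{\nabla R(\mu)+\nabla R(\mu')\}\cdot(\mu-\mu')\big|\le C\|R\|\,|\mu-\mu'|^3. \tag{9}$$

Local estimates that do not depend on the number of components also appear in Chizat (2022). The next one applies to the empirical likelihood and keeps track of the penalty.

**Lemma 7.** *One can choose $\rho,\Delta_0>0$, depending only on $\theta^*$, so that the following holds with high probability. Let $g\in\mathcal G_n$ satisfy $\Delta\le\Delta_0$. Suppose that $\gamma_j\ge0$ and $p_j|\nabla R(\mu_j)|\le\tau$ for all $j$, and put $\varepsilon^2=\varepsilon_n^2+\Gamma^2+J\tau$. Then*
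$$\Delta+\|R\|\le C\varepsilon,\qquad \sum_{j\in I_0}\gamma_j\le C\varepsilon^2. \tag{10}$$

**Proof.** Until $\rho$ is fixed, the constants do not depend on it. We take $\Delta_0$ small enough, given $\rho$, that (8) implies $m_a\ge p_a^*/2$ and $|b_a|\le1$. Then $g$ and $g^*$ are at least $e^{-C|y|}\varphi(y)/C$. The function $g^*$, and the derivatives of $\varphi(y-\mu)$ of order at most three for $\mu\in V$, are bounded by $Ce^{C|y|}\varphi(y)$. The empirical means of the resulting envelopes $e^{C|y|}$ are bounded with high probability.

Let $R^*$ be the function $R$ for $g=g^*$. Its derivatives of every order are centered and have variance $O(1/n)$, uniformly on $V$. By Sobolev embedding, $\|R^*\|\le\varepsilon_n$ with high probability. Put
$$X^2=P_n\frac{(g^*-g)^2}{g(g+g^*)} .$$
Applying Cauchy–Schwarz to the derivatives of
$$R(\mu)-R^*(\mu)=P_n\Big(\frac{\varphi(y-\mu)}{g^*}\,\frac{g^*-g}g\Big)$$
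gives
$$\|R\|\le C(X+\varepsilon_n). \tag{11}$$

We now evaluate $\sum_ap_a^*R(\mu_a^*)$ in two ways. First, $2Ps_g=\Delta^2+\Gamma$, so that
$$\sum_ap_a^*R(\mu_a^*)=P_n\frac{g^*-g}g=X^2+\Delta^2+\Gamma+2(P_n-P)s_g. \tag{12}$$

Second, comparing $\nabla R(\mu_a^*)$ with $\nabla R(\mu_j)$ for $j\in I_a$ and using (8) gives
$$m_a|\nabla R(\mu_a^*)|\le C\|R\|\sum_{j\in I_a}p_j\delta_j+J\tau\le C\|R\|\sqrt\Delta+J\tau .$$
Apply (9) to $\mu_a^*$ and $\mu_j$, multiply by $p_j$, and sum over $I_a$. Since $\sum_{I_a}p_j\delta_j^3\le C\rho\Delta$,
$$
\begin{aligned}
m_aR(\mu_a^*)&\le\sum_{j\in I_a}\gamma_j+\tfrac12|\nabla R(\mu_a^*)|\,|b_a|+J\tau+C\rho\|R\|\Delta\\
&\le\sum_{j\in I_a}\gamma_j+C\big(\rho+\rho^{-2}\sqrt{\Delta_0}\big)\|R\|\Delta+CJ\tau .
\end{aligned}
$$
Multiply by $p_a^*/m_a\le\min(2,1+C\rho^{-2}\Delta)$ and sum over $a$. In the comparison with (12), the terms $\gamma_j$ of the clusters cancel to first order. With (6) and (11), we obtain
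$$
\begin{aligned}
X^2+\Delta^2+\sum_{j\in I_0}\gamma_j\le{}&C\big(\rho+\rho^{-2}\sqrt{\Delta_0}\big)(X+\varepsilon_n)\Delta\\
&+C\rho^{-2}\Gamma\Delta+CJ\tau+C\varepsilon_n(\Delta+\varepsilon_n).
\end{aligned}
$$
Choose $\rho$, and then $\Delta_0$, so that the coefficient of $(X+\varepsilon_n)\Delta$ is at most $1/2$. By Young's inequality, the left side is at most $C\varepsilon^2$. Together with (11), this proves (10). □

We fix these values of $\rho$ and $\Delta_0$. In the setting of Lemma 7, let $j$ and $\ell$ be distinct members of one cluster, with $p_j\le p_\ell$ and $\delta=|\mu_j-\mu_\ell|$. Then $\delta\le2$, and (8) gives
$$p_j\delta^2\le2(p_j\delta_j^2+p_\ell\delta_\ell^2)\le C\varepsilon. \tag{13}$$

### B.3 Second-order conditions

**Lemma 8.** *If $\theta$ is also stable, every such pair satisfies $c\le Cn\varepsilon^2\delta$.*

**Proof.** Let $z$ be the barycenter of the pair. For small $s$, put $\omega(s)=\{(1-sp_j/p_\ell)/(1+s)\}^{1/2}$ and
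$$
\begin{aligned}
p_j(s)&=p_j(1+s),&\mu_j(s)&=z+\omega(s)(\mu_j-z),\\
p_\ell(s)&=p_\ell-sp_j,&\mu_\ell(s)&=z+(\mu_\ell-z)/\omega(s).
\end{aligned}
$$
This curve preserves the mass, the barycenter and the covariance matrix of the pair.

For a smooth function $h$, consider $p_j(s)h(\mu_j(s))+p_\ell(s)h(\mu_\ell(s))$. The Taylor polynomial of $h$ of degree two at $z$ contributes a constant. The remainder and its first two derivatives at $\mu$ are bounded by $C\|h\|$ times $|\mu-z|^3$, $|\mu-z|^2$ and $|\mu-z|$ respectively. Also $|\mu_j-z|\le\delta$ and $|\mu_\ell-z|\le\delta p_j/p_\ell$, and the first two derivatives of $\omega^{\pm1}$ at zero are bounded by absolute constants. Hence the first two derivatives of our expression at $s=0$ are at most $C\|h\|p_j\delta^3$ in absolute value.

Apply this to $h=\varphi(y-\cdot)$, and to $h=1+R$ with $R$ held fixed. With dots for derivatives at $s=0$, we get
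$$P_n(\dot g/g)^2\le C(p_j\delta^3)^2,\qquad |P_n(\ddot g/g)|\le C\|R\|p_j\delta^3 ,$$
since the constant $1$ contributes nothing. By (10) and (13), both quantities are at most $C\varepsilon^2\delta$.

The total weight is constant along the curve, and the penalty has second derivative at least $c$. Stability gives
$$0\ge\ddot\Phi\ge c+nP_n(\ddot g/g)-nP_n(\dot g/g)^2\ge c-Cn\varepsilon^2\delta .$$
□

### B.4 End of the proof

Take $\eta=\Delta_0^2/12$. By (7), the points in the theorem satisfy $\Delta\le\Delta_0$. Every cluster is then occupied, so $J\ge J^*$. Lemma 7 applies with $\tau=0$ and $\gamma_j=c/n$, and Lemma 3 gives $J\le C(\log n)^d$. Since $c\le\sqrt n$,
$$\varepsilon\le\frac{C(\log n)^d}{\sqrt n},\qquad \frac{n\varepsilon^2}c\le\frac{(\log n)^{d+1}}c+o(1). \tag{14}$$

**(i)** Give the label $a$ to a heaviest member of $I_a$. By Lemma 8, every other member is at distance at least $(\log n)^{-d-1}/C$ from it. By (13), such a member has weight at most $C\varepsilon(\log n)^{2d+2}$. By (8), the total weight of $I_0$ is at most $C\varepsilon$. Summing these bounds and using the estimates (8) for $m_a$ and $b_a$ proves (i).

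**(ii)** If $I_0$ is not empty, (10) gives $c\le Cn\varepsilon^2$. If a cluster has two members, Lemma 8 gives the same inequality. Either case contradicts (14) when $c/(\log n)^{d+1}$ is large enough.

**(iii)** The means of $\hat\theta$ lie in the convex hull of the data, and $\Lambda(\hat\theta)\ge\Lambda(\theta^*)$. By (7) and (8), $\hat\theta$ is consistent. It maximizes $\Lambda$ among parameters of length $J^*$, so $\nabla\Lambda(\hat\theta)=0$.

In the coordinates $(p_a,\mu_a)$, the matrix $-\nabla^2\Lambda/n$ converges uniformly near $\theta^*$ to a continuous limit. At $\theta^*$, this limit is the Gram matrix in $L^2(1/g^*)$ of the functions $\varphi(\cdot-\mu_a^*)$ and their first derivatives. These are linearly independent, as their Fourier transforms show. With high probability, $\Lambda/n$ is thus strongly concave, with bounded Hessian, on a fixed ball around $\theta^*$. By (2), $|\nabla\Lambda(\theta)|\le Cc$. Therefore $|\theta-\hat\theta|\le Cc/n$. □

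## Appendix C. Proof of Theorem 3

**(a)** The perturbation changes $\Lambda$ by $O(\sqrt{\log n})$. Given the data, it also makes the law of the start absolutely continuous. By Lemma 4 and Theorem 1, the run converges almost surely to a stable point with $\Lambda\ge\Lambda(\theta^*)-o_P(n)$. Theorem 2 applies.

**(b)** Each recorded limit has $S=1-Jc/n\ge3/4$. Deleting its lightest component removes at most half of this weight. Theorem 1 therefore applies to every run.

*The true order is visited.* The first limit satisfies Theorem 2(i). Suppose that a limit satisfies it and has $J>J^*$. Its lightest component then has a label greater than $J^*$. The first $J^*$ components alone give $g\ge(1-o(1))g^*$ at all observations. The next run thus starts and ends with $\Lambda\ge\Lambda(\theta^*)-o(n)$, and its limit again satisfies Theorem 2(i).

By induction, some recorded limit $\theta^\circ$ has exactly $J^*$ components and lies within $C/n$ of $\hat\theta$. In particular $L(\theta^\circ)\ge\Lambda(\theta^\circ)\ge L(\theta^*)-1$. Put $\mathcal M_0=-L(\theta^*)+\frac12J^*(d+1)\log n$. Then
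$$\mathcal M(\theta^\circ)\le\mathcal M_0+C. \tag{15}$$

*Smaller orders are rejected.* If $J<J^*$, some cluster is empty. Applying (7) and (8) to the normalized mixture gives $L(\theta)\le L(\theta^*)-n/C$. The weights are at least $e^{-A}$, so the other terms of $\mathcal M$ sum to at least $-C\log n$. Hence $\mathcal M(\theta)>\mathcal M(\theta^\circ)$.

*Larger orders are rejected.* We use a coding argument in the manner of Barron and Cover (1991). Let $\theta$ be a recorded limit with $J>J^*$. Put $N_j=n$ for $j\le J^*$. For $j>J^*$, let $N_j$ be the smallest power of two with $N_j\ge n_j$. Since $n_j>1/2$, we have $1\le N_j\le2n_j$.

Round each $(\log p_j,\mu_j)$ to the lattice $N_j^{-1/2}\mathbb Z^{d+1}$, and call the result $\theta'$. Stationarity gives $\bar y_j=\mu_j$ and $np_j=n_j-c$. With $x=\log(p_j'/p_j)$, the $j$th term of (3) is
$$n_jx-(n_j-c)(e^x-1)-\tfrac12n_j|\mu_j'-\mu_j|^2\ge cx-n_jx^2-d/8\ge-C .$$
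Also $L(\theta)-\Lambda(\theta)\le J^2c^2/n\le1$ by Lemma 3. Thus $L(\theta)\le L(\theta')+CJ$.

The rounded points belong to a deterministic set, which we now count. By Theorem 2(i), each of the first $J^*$ components has at most $(\log n)^C$ possible values. For $j>J^*$, there are $O(\log n)$ choices of $N_j$. For each choice there are at most $N_j^{(d+1)/2}(\log n)^C$ rounded values, because $-A\le\log p_j\le0$ and $|\mu_j|\le2\sqrt{\log n}$.

Assign to a rounded point, together with its labels $N_j$, the length
$$\lambda(\theta')=\frac{d+1}2\sum_{j>J^*}\log N_j+C_1J\log\log n .$$
For $C_1$ large enough, $\sum e^{-\lambda(\theta')}\le\sum_{J\ge1}(\log n)^{-J}\to0$. The variable $\exp\{L(\theta')-L(\theta^*)\}$ has expectation one for each fixed $\theta'$. By Markov's inequality and a union bound, with high probability all our limits satisfy
$$L(\theta)\le L(\theta^*)+\frac{d+1}2\sum_{j>J^*}\log n_j+CJ\log\log n. \tag{16}$$

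It remains to compare $n_j$ with $np_j$. With $E$ as in Lemma 5, $P(1_E/g^*)$ is the volume of $E$, which is at most $C(\log n)^{d/2}$. Since $g\ge g^*/2$ at the observations, Markov's inequality gives, with high probability,
$$n_j\le2np_jP_n(1/g^*)\le np_j(\log n)^{d+1}.$$
Inserting this and (16) into the definition of $\mathcal M$ yields
$$\mathcal M(\theta)\ge\mathcal M_0+\frac12\sum_{j>J^*}\log\frac n{n_j}-CJ\log\log n .$$
By Theorem 2(i), $n_j\le\sqrt n(\log n)^C$ for $j>J^*$. Since $J\le(J^*+1)(J-J^*)$, we conclude that
$$\mathcal M(\theta)\ge\mathcal M_0+(J-J^*)\big(\tfrac14\log n-C\log\log n\big).$$
This exceeds the bound (15) for large $n$, so the procedure returns $\theta^\circ$. □

## Appendix D. Proof of Theorem 4

Put $\gamma=c/n$. All weights stay in $[\gamma,2]$. Consider
$$\Psi=\Lambda+\sum_jc_j\log(2/p_j),$$
which satisfies $0\le\Psi-\Lambda\le CKc\log n=o(n)$. It changes as follows.

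- Reassigning the thresholds does not lower $\Psi$, by the rearrangement inequality.
- A deletion lowers $\Psi$ by at most $Cc\log n$, by Lemma 2.
- Any other update raises $\Psi$ by at least $c/2$ times the squared change in $(\log p_j,\mu_j)$, by (4).

The initial addition to the weights lowers $\Lambda$ by at most $Kc$. By Lemma 4 and (7), with high probability all iterates have $\Lambda=\Lambda(\theta^*)+o(n)$ and $\Delta=o(1)$, uniformly. Every cluster thus stays occupied, and the increases of $\Psi$ sum to at most $n$.

At least $T/2$ of the first $T$ cycles contain no deletion. In one of them, every $(\log p_j,\mu_j)$ moves by at most $\zeta=2(\gamma T)^{-1/2}$. During this cycle, each $t_{ij}$ changes by a factor $1+O(B\zeta)$. Compare the start of the cycle with the moment at which (1) is applied to component $j$. At the start of the cycle, this gives
$$|\gamma_j-c_j/n|\le\tau,\qquad p_j|\nabla R(\mu_j)|\le\tau,\qquad\text{where }\tau=C\zeta\log n=o(\gamma/K^2).$$
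In particular $\gamma/2\le\gamma_j\le3\gamma$. Lemma 7 applies, and the assumptions give
$$\varepsilon^2\le\varepsilon_n^2+9K^2\gamma^2+K\tau=o(\gamma/K).$$
By (10), the set $I_0$ is empty.

Suppose that a cluster contains two components, labeled so that $c_j>c_\ell$. Then $p_j\le p_\ell$, and
$$p_j\{R(\mu_j)-R(\mu_\ell)\}\ge\gamma_j-\gamma_\ell\ge\gamma/K-2\tau .$$
By (9), (10) and (13), the left side is at most $2\tau+C\varepsilon^2=o(\gamma/K)$. This is a contradiction. Hence $J=J^*$ from that cycle on.

Ordinary CEMM does not lower $\Lambda$. By (7) and (8), its iterates therefore stay within $o(1)$ of $\theta^*$. Labels cannot be exchanged, because only one component moves at a time and every cluster must stay occupied. In this region, (5) holds for $\Lambda/n$ with a constant depending only on $\theta^*$. By the strong concavity proved in B.4, each cycle multiplies $\Lambda(\hat\theta)-\Lambda(\theta)$ by at most $1-1/C$. After $C\log n$ cycles, $|\theta-\hat\theta|\le1/n$. □
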